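\documentclass{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{hyp}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\title{Injectivity of Continuous Generative Neural Networks: \\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Alberti, Santacesaria and Sciutto on the injectivity of Continuous Generative Neural Networks (CGNNs). We follow the difference of two signals through the network. It survives each convolution because of its first nonzero coefficient, and it survives each nonlinearity because one scalar product is positive. The proof is self-contained and uses no Fourier analysis, no derivatives and no inverse function theorem. It applies to every strictly increasing activation $\sigma$ with $|\sigma(x)|\le M|x|$, including the Leaky ReLU, and to arbitrary biases. Separately, we show that the non-degeneracy condition that the theorem imposes on the scaling function always holds, as its authors expected.
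\end{abstract}

\section{Introduction}

A common way to stabilize an ill-posed inverse problem is to look for the unknown in the range of a generative network \cite{BJPD}. The unknown is then described by a small latent vector, and this description is unambiguous exactly when the network is injective. Conditions for injectivity are known, among other cases, for discrete ReLU networks \cite{PKLDH} and for neural operators \cite{FPLH}.

Alberti, Santacesaria and Sciutto \cite{CGNN} (see also the thesis \cite{Sciutto}) introduced Continuous Generative Neural Networks (CGNNs), a version of the DCGAN generator \cite{DCGAN} whose outputs lie in $L^2(\R)$. Each convolutional layer halves the number of channels and moves to the next scale of a multiresolution analysis, and each nonlinearity is followed by an orthogonal projection. Either operation could lose information. Their main result \cite[Theorem~1]{CGNN} states that, under explicit conditions on the filters and on the nonlinearity, a CGNN is injective.

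The only proof we know of is the original one \cite[Section~6.1]{CGNN}, which has three parts. First, all the signals are confined to fixed finite-dimensional spaces. Second, the convolutions are treated by passing to Fourier series, cancelling a factor by analyticity, returning to the coefficients, separating even and odd indices, and computing the rank of a block Toeplitz matrix. Third, the projected nonlinearity is shown to be continuously Fr\'echet differentiable, to have a nonsingular Jacobian and to be proper, so that Hadamard's global inverse function theorem \cite{Gordon} applies.

In this work, after recalling the architecture (Section~\ref{sec:arch}) and stating the theorem (Section~\ref{sec:inj}), we prove it in less than a page (Section~\ref{sec:proof}). The proof checks that every layer preserves one property of a pair of signals: \emph{their difference is a nonzero finite linear combination of scaling functions}. For a convolution we look at the first nonzero coefficient of the difference. For a nonlinearity we take the scalar product of the output difference with the input difference. No result from \cite{CGNN} is assumed.

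Both devices are classical, and our contribution is to notice that together they suffice. The first is the usual proof that a product of nonzero polynomials is nonzero, and arguments of this kind are standard for convolutional encoders, see \cite{MS}. It rests on the same triangular structure as the block matrix in \cite{CGNN}, and the change of variables in \eqref{eq:basis} below is the one in \cite[Lemma~1]{CGNN}. The second comes from the theory of monotone operators \cite{Showalter}. For neural networks, the closest work is by Furuya, Puthawala, de Hoop and Lassas \cite[Sections~3.2 and~3.3]{FPHL}. In order to discretize neural operators, they use that activations with slope bounded away from zero are strongly monotone on $L^2$, and that projections onto subspaces preserve strong monotonicity. Related scalar products also occur in \cite{CGNN}, where they serve to check the assumptions of Hadamard's theorem.

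The shorter proof needs weaker assumptions. The activation may be nonsmooth, a case left to future work in \cite{CGNN}, and the biases need not have compact support. The same argument covers all dyadic strides and all dimensions (Appendix~\ref{sec:ext}). As an independent complement (Proposition~\ref{prop:eta}), we show that a condition on the scaling function, checked numerically in \cite{CGNN} for the first $45$ Daubechies wavelets, is automatic.

\section{Architecture of CGNNs}\label{sec:arch}

We recall the construction of \cite{CGNN} for one-dimensional signals and stride $\frac12$, which is the setting of the main theorem. All functions are real-valued. Signals with $c$ channels are written as row vectors $f=(f_1,\dots,f_c)\in (L^2(\R))^c$, and $\langle f,g\rangle=\sum_{i}\int_\R f_ig_i\,dx$.

\paragraph{The spaces}
Let $\phi$ be the scaling function of a multiresolution analysis (MRA) $\{V_j\}_{j\in\Z}$ of $L^2(\R)$, see \cite{Daubechies,HW}. Thus the closed subspaces $V_j$ increase with $j$, their union is dense, and the functions
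\[
\phi_{j,n}(x)=2^{j/2}\phi(2^jx-n),\qquad n\in\Z,
\]
form an orthonormal basis of $V_j$. We write $P_j$ for the orthogonal projection onto $V_j$, applied to each channel, and $U_j\subset V_j$ for the space of \emph{finite} linear combinations of the $\phi_{j,n}$, $n\in\Z$.

Fix a depth $L\ge1$, an initial scale $j_1\in\Z$ and a latent dimension $S$. For $l=1,\dots,L$, the $l$-th layer has scale $j_l=j_1+l-1$ and $c_l=2^{L-l}$ channels.

\paragraph{The nonlinearities}
Let $\sigma\colon\R\to\R$ be a Borel function with $|\sigma(x)|\le M|x|$. It acts on $(L^2(\R))^c$ by $\sigma(f)=(\sigma\circ f_1,\dots,\sigma\circ f_c)$, and we set
\[
\tilde\sigma_l\colon (V_{j_l})^{c_l}\to (V_{j_l})^{c_l},\qquad \tilde\sigma_l(f)=P_{j_l}\sigma(f).
\]

\paragraph{The fully connected layer}
Given a linear map $F\colon\R^S\to (V_{j_1})^{c_1}$ and a bias $b\in (V_{j_1})^{c_1}$, we set $\Psi_1(z)=Fz+b$.

\paragraph{The convolutional layers}
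For $l=2,\dots,L$, filters $t^l_{i,k}\in V_{j_l}\cap L^1(\R)$ and biases $b^l_k\in V_{j_l}$ define the map $\tilde\Psi_l\colon (V_{j_{l-1}})^{c_{l-1}}\to (V_{j_l})^{c_l}$ by
\[
(\tilde\Psi_l(f))_k=P_{j_l}\Big(\sum_{i=1}^{c_{l-1}}f_i*t^l_{i,k}+b^l_k\Big),\qquad k=1,\dots,c_l.
\]

\paragraph{Summing up}
The generator is
\begin{equation}\label{eq:G}
G=\tilde\sigma_L\circ\tilde\Psi_L\circ\dots\circ\tilde\sigma_2\circ\tilde\Psi_2\circ\tilde\sigma_1\circ\Psi_1\colon\R^S\to V_{j_L}.
\end{equation}

\section{Injectivity of CGNNs}\label{sec:inj}

The hypotheses are numbered as in \cite{CGNN}. The first two are the same as there, and the last two are weaker.

\paragraph{Assumptions on the scaling spaces}
\begin{hyp}\label{hyp:phi}
The scaling function $\phi$ is bounded with compact support, and the sequence
\begin{equation}\label{eq:eta}
\eta(r)=\int_{\R^2}\phi(x)\phi(y)\phi(x-2y+r)\,dx\,dy,\qquad r\in\Z,
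\end{equation}
is not identically zero.
\end{hyp}

If $\phi$ vanishes outside $[-R,R]$, then $\eta(r)=0$ for $|r|>4R$. Hence $\eta$ is finitely supported.

\paragraph{Assumptions on the convolutional filters}
\begin{hyp}\label{hyp:filters}
There is $\bar p\in\N$ such that, for $l=2,\dots,L$,
\[
t^l_{i,k}=\sum_{p=0}^{\bar p}(d^l_p)_{i,k}\,\phi_{j_l,p}
\]
for some matrices $d^l_p\in\R^{c_{l-1}\times c_l}$; we put $d^l_p=0$ for all other $p\in\Z$. Moreover, the square matrix
\[
D^l=\begin{pmatrix}d^l_0 & d^l_1\end{pmatrix}\in\R^{c_{l-1}\times c_{l-1}}
\]
is invertible.
\end{hyp}

\begin{remark}\label{rem:index}
In \cite[Hypothesis~2]{CGNN} the order of $D^l$ is printed as $c_1/2^{l-1}=c_l$. This is a misprint in the layer index, since for $l=L$ each of the two blocks would have half a column. The matrix used in the proof in \cite{CGNN} is the one above.
\end{remark}

\paragraph{Assumptions on the nonlinearity}
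\begin{hyp}\label{hyp:sigma}
The function $\sigma$ is strictly increasing, and there is $M>0$ with $|\sigma(x)|\le M|x|$ for all $x\in\R$.
\end{hyp}

The conditions in \cite[Hypothesis~3]{CGNN} include $\sigma\in C^1(\R)$, $\sigma(0)=0$ and $0<M_1\le\sigma'\le M_2$, so they imply Hypothesis~\ref{hyp:sigma} with $M=M_2$. The Leaky ReLU, the ELU and the hyperbolic tangent satisfy the present hypothesis but not the original one.

\paragraph{Assumptions on the fully connected layer}
\begin{hyp}\label{hyp:F}
The map $F$ is injective and takes values in $(U_{j_1})^{c_1}$.
\end{hyp}

This is \cite[Hypothesis~4]{CGNN} without the requirement that $b\in (U_{j_1})^{c_1}$.

\paragraph{The injectivity theorem}
By the comparisons above, the following statement contains \cite[Theorem~1]{CGNN}.

\begin{thm}\label{thm:main}
Under Hypotheses~\ref{hyp:phi}, \ref{hyp:filters}, \ref{hyp:sigma} and \ref{hyp:F}, the generator $G$ in \eqref{eq:G} is injective.
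\end{thm}

The next result confirms the expectation expressed in \cite[Remark~3]{CGNN}. It is not used in the proof of Theorem~\ref{thm:main}, and it shows that the second half of Hypothesis~\ref{hyp:phi} may be omitted.

\begin{prop}\label{prop:eta}
For every bounded and compactly supported scaling function $\phi$ of an MRA,
\[
\sum_{r\in\Z}\eta(r)=\int_\R\phi\,dx\neq0.
\]
\end{prop}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
Consider the following property of two signals $f,g\in (V_j)^c$:
\begin{equation}\label{eq:star}
f-g\in (U_j)^c\setminus\{0\}.\tag{$\star$}
\end{equation}
Let $z\neq z'$ in $\R^S$. By Hypothesis~\ref{hyp:F}, the signals $\Psi_1(z)$ and $\Psi_1(z')$ satisfy \eqref{eq:star}. We show that each of the remaining maps in \eqref{eq:G} sends a pair with this property to a pair with this property. It follows that $G(z)\neq G(z')$. We drop the index $l$, and we let $f,g\in (V_j)^c$ satisfy \eqref{eq:star}.

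\medskip\noindent
\textbf{Step 1: \textit{$\tilde\Psi$ preserves \eqref{eq:star}.}}
The substitution $x'=2^{j+1}x-m$, $y'=2^jy-n$ gives
\begin{equation}\label{eq:basis}
\begin{split}
\langle\phi_{j,n}*\phi_{j+1,p},\phi_{j+1,m}\rangle
&=\int_{\R^2}\phi_{j+1,m}(x)\,\phi_{j,n}(y)\,\phi_{j+1,p}(x-y)\,dx\,dy\\
&=2^{-j/2}\,\eta(m-2n-p).
\end{split}
\end{equation}
Write $f-g=\sum_n v_n\phi_{j,n}$, a finite sum with row vectors $v_n\in\R^c$ that are not all zero. The biases cancel in the difference. Using \eqref{eq:basis} and collecting the terms with $2n+p=q$, we get
\[
\tilde\Psi(f)-\tilde\Psi(g)=\sum_{n,p}v_nd_p\,P_{j+1}(\phi_{j,n}*\phi_{j+1,p})=2^{-j/2}\sum_m w_m\phi_{j+1,m},
\]
where
\begin{equation}\label{eq:uw}
w_m=\sum_q\eta(m-q)\,u_q,\qquad u_q=\sum_n v_nd_{q-2n}.
\end{equation}
The sequences $v$, $d$ and $\eta$ are finitely supported, hence so are $u$ and $w$. It remains to see that $w\neq0$.

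Let $n_0$ be the smallest index with $v_{n_0}\neq0$. Since $d_p=0$ for $p<0$, only $n=n_0$ contributes to $u_{2n_0}$ and to $u_{2n_0+1}$. As $D$ is invertible,
\[
(u_{2n_0},\,u_{2n_0+1})=(v_{n_0}d_0,\,v_{n_0}d_1)=v_{n_0}D\neq0.
\]
So $u\neq0$, while $\eta\neq0$ by Hypothesis~\ref{hyp:phi}. If $q_0$ and $r_0$ are the smallest indices with $u_{q_0}\neq0$ and $\eta(r_0)\neq0$, then $w_{q_0+r_0}=\eta(r_0)\,u_{q_0}\neq0$.

\medskip\noindent
\textbf{Step 2: \textit{$\tilde\sigma$ preserves \eqref{eq:star}.}}
Put $h=\sigma(f)-\sigma(g)$, so that $\tilde\sigma(f)-\tilde\sigma(g)=P_jh$. The function $h$ vanishes wherever $f-g$ does, hence outside a bounded interval. Only finitely many $\phi_{j,n}$ have support meeting this interval, so $P_jh\in (U_j)^c$. Since $f-g\in (V_j)^c$,
\[
\langle P_jh,f-g\rangle=\langle h,f-g\rangle=\sum_{i=1}^c\int_\R\big(\sigma(f_i)-\sigma(g_i)\big)(f_i-g_i)\,dx>0.
\]
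Indeed, $\sigma$ is strictly increasing, so the $i$-th integrand is nonnegative, and it is positive wherever $f_i\neq g_i$. For some $i$ this is a set of positive measure. Therefore $P_jh\neq0$.
\end{proof}

\begin{remark}[The biases]
Only differences of signals are required to have compact support. The signals themselves need not have it, because the hypotheses, here and in \cite{CGNN}, allow any biases $b^l_k\in V_{j_l}$. The finite-dimensional reduction in \cite[Lemma~3]{CGNN} tacitly takes these biases to be compactly supported. The proof above covers the general case.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:eta}}

The proposition follows from the classical fact that the integer translates of a scaling function add up to a nonzero constant (see \cite{Daubechies,HW}). We include a proof of this fact.

\begin{proof}
Let $a=\int_\R\phi\,dx$ and $\Phi(x)=\sum_{n\in\Z}\phi(x-n)$, which is bounded and $1$-periodic. Let $\chi$ be the indicator function of $[-1,2]$. For all large $j$, each $\phi_{j,n}$ whose support meets $[0,1]$ vanishes outside $[-1,2]$, and so satisfies $\langle\chi,\phi_{j,n}\rangle=2^{-j/2}a$. Hence $P_j\chi(x)=a\Phi(2^jx)$ for a.e.\ $x\in[0,1]$. By periodicity,
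\[
\int_0^1|a\Phi(x)-1|^2\,dx=\int_0^1|a\Phi(2^jx)-1|^2\,dx\le\|P_j\chi-\chi\|_{L^2(\R)}^2.
\]
The right-hand side tends to $0$ as $j\to\infty$, because the spaces $V_j$ increase and have dense union. Thus $a\neq0$ and $\Phi=1/a$ almost everywhere. Summing \eqref{eq:eta} over $r$, we obtain
\[
\sum_{r\in\Z}\eta(r)=\int_{\R^2}\phi(x)\phi(y)\Phi(x-2y)\,dx\,dy=a.\qedhere
\]
\end{proof}

\section{Conclusions}

We have derived the injectivity of CGNNs from one property of pairs of signals, which every layer preserves for an elementary reason. Together with Proposition~\ref{prop:eta}, this gives injectivity for every bounded, compactly supported scaling function and every strictly increasing activation with $|\sigma(x)|\le M|x|$, under the original assumptions on the filters and on $F$.

We have not revisited the Lipschitz stability estimate \cite[Theorem~2]{CGNN}. Its proof uses the differentiability of $G$ as well as its injectivity, so its extension to nonsmooth activations is a separate question.

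\appendix

\section{Appendix}

\subsection{Extensions}\label{sec:ext}

The appendix of \cite{CGNN} states two variants of the main theorem, one for expansive layers with arbitrary dyadic strides and one for two-dimensional signals. The proof above gives both at once.

Fix a dimension $\kappa\ge1$. For $n\in\Z^\kappa$ and $x\in\R^\kappa$, set $\phi_{j,n}(x)=\prod_{s=1}^\kappa\phi_{j,n_s}(x_s)$. Let $U_j\subset L^2(\R^\kappa)$ be the linear span of these functions and $V_j$ its closure. Choose any channel numbers $c_l\ge1$ and any scales $j_l=j_{l-1}+\nu_l$ with integers $\nu_l\ge0$, and define $G\colon\R^S\to(V_{j_L})^{c_L}$ as in Section~\ref{sec:arch}.

\begin{hyp}\label{hyp:general}
There is $\bar p\in\N$ such that, for $l=2,\dots,L$, we have $t^l_{i,k}=\sum_{p\in\Z^\kappa}(d^l_p)_{i,k}\,\phi_{j_l,p}$, where $d^l_p\in\R^{c_{l-1}\times c_l}$ vanishes for $p\notin\{0,\dots,\bar p\}^\kappa$. Moreover, the matrix $D^l$ obtained by placing side by side the blocks $d^l_e$, $e\in\{0,\dots,2^{\nu_l}-1\}^\kappa$, has rank $c_{l-1}$.
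\end{hyp}

\begin{thm}\label{thm:general}
Let $\phi$ be a bounded and compactly supported scaling function of an MRA of $L^2(\R)$. Under Hypotheses~\ref{hyp:sigma}, \ref{hyp:F} and \ref{hyp:general}, the generator $G$ is injective.
\end{thm}

\begin{proof}
We again show that every layer preserves \eqref{eq:star}. Step~2 is unchanged, with a cube in place of the interval.

For Step~1, let $j$ and $j+\nu$ be the input and output scales. Define $\eta_\nu$ by \eqref{eq:eta} with $2^\nu y$ in place of $2y$. The last line of the proof of Proposition~\ref{prop:eta}, with the same replacement, gives $\sum_r\eta_\nu(r)=a\neq0$. So $\eta(r):=\prod_{s=1}^\kappa\eta_\nu(r_s)$ is a nonzero, finitely supported sequence on $\Z^\kappa$. The substitution $x'=2^{j+\nu}x-m$, $y'=2^jy-n$ gives
\[
\langle\phi_{j,n}*\phi_{j+\nu,p},\phi_{j+\nu,m}\rangle=2^{-\kappa j/2}\,\eta(m-2^\nu n-p).
\]
Hence, if $f-g=\sum_nv_n\phi_{j,n}$, then $\tilde\Psi(f)-\tilde\Psi(g)=2^{-\kappa j/2}\sum_mw_m\phi_{j+\nu,m}$, where $u$ and $w$ are given by \eqref{eq:uw} with $2^\nu n$ in place of $2n$. Both are finitely supported.

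Order $\Z^\kappa$ lexicographically, and let $n_0$ be the smallest index with $v_{n_0}\neq0$. Take $e\in\{0,\dots,2^\nu-1\}^\kappa$. If the term $v_nd_{2^\nu(n_0-n)+e}$ of $u_{2^\nu n_0+e}$ is nonzero, then $n\le n_0$ in every coordinate, and so $n=n_0$ by minimality. Therefore $(u_{2^\nu n_0+e})_e=v_{n_0}D$, which is nonzero because the rows of $D$ are linearly independent. Finally, let $q_0$ and $r_0$ be the smallest indices in the supports of $u$ and $\eta$. The lexicographic order is total and translation invariant, so $w_{q_0+r_0}=\eta(r_0)\,u_{q_0}\neq0$.
\end{proof}

The case $\kappa=1$ contains \cite[Theorem~4]{CGNN}. The case $\kappa=2$, $\nu_l=1$, $c_l=c_{l-1}/4$ contains \cite[Theorem~5]{CGNN}, where, as in Remark~\ref{rem:index}, $D^l$ is understood to have order $c_{l-1}$.

\end{document}
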